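\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{rem}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{prop}{\textbf{Proposition}}

\title{\LARGE \bf
An Elementary Proof of Exactness for the Semidefinite Relaxation of First Order Optimal $\mathcal{H}_2$ Model Reduction
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhu and Jaimoukha introduced a semidefinite relaxation (SDR) of optimal $\mathcal{H}_2$ model reduction for single-input single-output (SISO) continuous-time systems. They deduced its exactness for first order reduced models from the generalized Kalman--Yakubovich--Popov (gKYP) lemma. We give a short, self-contained proof by writing down an optimal solution of the SDR. The solution comes from factoring one scalar polynomial and carrying out one polynomial division. No form of the KYP lemma, separation theorem or duality theory is used. The result holds for every stable realization, including those that are not minimal or have real poles. An example is solved in closed form.
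\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
Models of physical processes frequently have more states than a simulation or a controller can afford, and are therefore replaced by approximations of low order \cite{Antoulas}. We consider the SISO system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),
\end{equation}
with $A\in\mathbb{R}^{n\times n}$ Hurwitz, $B\in\mathbb{R}^{n\times1}$, $C\in\mathbb{R}^{1\times n}$, and nonzero transfer function $G(s)=C(sI-A)^{-1}B$. Its best $\mathcal{H}_2$ approximation of order $m$ solves
\begin{equation}\label{eq:problem}
E_m:=\min_{G_m}\|G-G_m\|_{\mathcal{H}_2}^2,
\end{equation}
where $G_m$ ranges over the real, stable, strictly proper transfer functions of order $m$.

A solution of \eqref{eq:problem} interpolates $G$ at the mirror images of its own poles \cite{MeierLuenberger}. The Iterative Rational Krylov Algorithm \cite{Gugercin} searches for such interpolants, but the problem has many critical points \cite{Lagauw}, and the one found need not be the best. Zhu and Jaimoukha \cite{ZJ} proposed an SDR that bounds $E_m$ for $m=1,2$. Their main theoretical result is that the bound is exact for $m=1$.

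Their proof puts the linear matrix inequalities (LMIs) of the SDR in the form of the gKYP lemma \cite{IwasakiHara} on a half-line, applies that lemma, and passes from complex to real multipliers. The existence of the multipliers, which is the substance of the result, is left to the lemma. Its standard proofs \cite{IMF,IwasakiHara}, following Rantzer \cite{Rantzer}, combine a separation argument with a rank-one decomposition of the separating matrix. Short versions based on semidefinite duality are given in \cite{Ebihara,YouDoyle}, and a recent treatment of the classical lemma \cite{Vladu} has the same two steps.

In this note we avoid both steps. The LMIs satisfy a scalar identity in two variables $p$ and $q$. For $p=q$ it is the identity used in \cite{ZJ} to show that the SDR gives a bound. Our observation is that, with $p$ and $q$ kept apart, it can be solved for the optimal multiplier by dividing by $p-q$. The exactness theorem is due to \cite{ZJ}, and our tools are classical. Solving a matrix inequality by factoring a scalar polynomial is Kalman's idea \cite{Kalman}. The division is the real-axis analogue of the construction of storage functions by Willems and Trentelman \cite{WT}, whose calculus is applied to finite frequency ranges in \cite{Kojima}. The correspondence between nonnegative polynomials and LMIs is developed in \cite{Nesterov,Genin}. We need no result from these works: beyond textbook linear algebra and realization theory, everything is proved below.

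Section~\ref{sec:prelim} defines the SDR and proves two classical lemmas. Section~\ref{sec:main} contains the theorem and the construction. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes. The appendix deals with unobservable states.

\textit{Notation.} All matrices and polynomials are real. For symmetric $M$, we write $M\succeq0$ ($M\succ0$) if $M$ is positive semidefinite (definite). The space of polynomials of degree at most $k$ is $\mathcal{P}_k$. We write $G=N/D$, where $D(s)=\det(sI-A)$ and $N\in\mathcal{P}_{n-1}$. Common factors of $N$ and $D$ are allowed.

\section{PRELIMINARIES}\label{sec:prelim}
We begin with the relaxation for $m=1$.

\begin{definition}\cite{ZJ}\label{def:sdr}
Let $F=A^{-1}$ and $b=FB$. For $S\in\mathbb{R}^{n\times n}$, not necessarily symmetric, put $Y=S+bb^T$ and
\begin{equation}\label{eq:L}
L=\begin{bmatrix}\gamma^2 & CY^T\\ YC^T & -YF^T-FY^T\end{bmatrix}.
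\end{equation}
The pair $(\gamma^2,S)$ is \emph{feasible} if
\begin{equation}\label{eq:LMI}
S+S^T\succeq0,\qquad L\succeq0.
\end{equation}
The optimal value $\gamma_{\rm sdr}^2$ is the infimum of $\gamma^2$ over all feasible pairs.
\end{definition}

These are the LMIs of \cite[Proposition~1]{ZJ}, where the data are named $T_2=-C$, $T_3=bb^TC^T$, $T_4=F$ and $T_5=-(bb^TF^T+Fbb^T)$.

The first lemma is the familiar reduction of \eqref{eq:problem} to the choice of a pole.

\begin{lem}\label{lem:error}
The function $f(p)=2pG(p)^2$ has a positive maximum $\gamma_*^2$ on $(0,\infty)$, and $E_1=\|G\|_{\mathcal{H}_2}^2-\gamma_*^2$. The optimal first order models are $2p_*G(p_*)/(s+p_*)$, where $p_*$ maximizes $f$. Each has $\mathcal{H}_2$ norm $\gamma_*$.
\end{lem}
\begin{proof}
The function $f$ is continuous, nonnegative and not identically zero, and it tends to $0$ at both ends of $(0,\infty)$. Hence it has a positive maximum. A stable first order model is $G_1=c/(s+p)$ with $p>0$ and $c\ne0$. Its impulse response is $ce^{-pt}$, so its squared norm is $c^2/(2p)$ and its inner product with $G$ is $cG(p)$. Therefore
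\[
\|G-G_1\|_{\mathcal{H}_2}^2=\|G\|_{\mathcal{H}_2}^2-f(p)+\frac{(c-2pG(p))^2}{2p},
\]
and all the claims follow.
\end{proof}

The second lemma is the half-line form of the Markov--Luk\'acs theorem; see \cite{PowersReznick} for background.

\begin{lem}\label{lem:sos}
If $\phi\in\mathcal{P}_{2n}$ is nonnegative on $[0,\infty)$, then $\phi(p)=U(p)^2+2pV(p)^2$ for some $U\in\mathcal{P}_n$ and $V\in\mathcal{P}_{n-1}$.
\end{lem}
\begin{proof}
Positive roots of $\phi$ have even multiplicity. Thus $\phi$ is a product of a nonnegative constant, factors $p+a$ with $a\ge0$, and factors
\[
(p-z)(p-\bar z)=(p-|z|)^2+2p\,(|z|-\operatorname{Re}z),\quad z\in\mathbb{C}.
\]
Each has the form $U^2+2pV^2$, and this form survives multiplication:
\begin{multline*}
(U_1^2+2pV_1^2)(U_2^2+2pV_2^2)\\
=(U_1U_2-2pV_1V_2)^2+2p(U_1V_2+U_2V_1)^2.
\end{multline*}
The leading terms of $U^2$ and $2pV^2$ have degrees of different parity and cannot cancel, which gives the degree bounds.
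\end{proof}

\section{EXACTNESS OF THE FIRST ORDER RELAXATION}\label{sec:main}
This section proves the following result.

\begin{thm}\label{thm:main}
For every system \eqref{eq:sys}, $\gamma_{\rm sdr}^2=\gamma_*^2$. Equivalently,
\begin{equation}\label{eq:exact}
\min_{G_1}\|G-G_1\|_{\mathcal{H}_2}^2=\|G\|_{\mathcal{H}_2}^2-\gamma_{\rm sdr}^2 .
\end{equation}
If $(C,A)$ is observable, the optimal value is attained with both $S+S^T$ and $L$ of rank at most one.
\end{thm}

\begin{rem}\label{rem:statement}
Equation \eqref{eq:exact} is \cite[Proposition~3]{ZJ} with a slip corrected. The right-hand side is printed there as $\gamma^2$, although $\gamma^2$ is introduced and used as a bound on $\|G_1\|_{\mathcal{H}_2}^2$. Section~\ref{sec:example} shows that the correction is needed. That proposition takes a minimizer of the SDR as given, whereas \eqref{eq:exact} does not require one. Also, the gKYP lemma in the form quoted in \cite{ZJ} has a controllability hypothesis and excludes real eigenvalues of $A$. Neither restriction is needed for \eqref{eq:exact}.
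\end{rem}

\subsection{A two-variable identity}
Define the row vectors
\[
r(p)=C(pI-A)^{-1}A,\qquad \xi(p)=\begin{bmatrix}1 & p\,r(p)\end{bmatrix}.
\]
They satisfy
\begin{equation}\label{eq:r}
r(p)b=G(p),\qquad p\,r(p)F-C=r(p).
\end{equation}

\begin{prop}\label{prop:identity}
For all $\gamma^2$ and $S$, and all $p,q>0$,
\begin{multline}\label{eq:identity}
\xi(p)L\xi(q)^T=\gamma^2-(p+q)G(p)G(q)\\
-p\,r(p)Sr(q)^T-q\,r(q)Sr(p)^T.
\end{multline}
In particular, every feasible pair has $\gamma^2\ge\gamma_*^2$.
\end{prop}
\begin{proof}
Multiplying out \eqref{eq:L} gives
\begin{multline*}
\xi(p)L\xi(q)^T=\gamma^2-p\,r(p)Y\big(q\,r(q)F-C\big)^T\\
-q\,r(q)Y\big(p\,r(p)F-C\big)^T.
\end{multline*}
Substituting $Y=S+bb^T$ and \eqref{eq:r} yields \eqref{eq:identity}. For $q=p$ it reads
\begin{equation}\label{eq:diagonal}
\gamma^2-f(p)=\xi(p)L\xi(p)^T+p\,r(p)(S+S^T)r(p)^T,
\end{equation}
and the right-hand side is nonnegative under \eqref{eq:LMI}.
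\end{proof}

\subsection{Construction of an optimal solution}
We now solve \eqref{eq:identity} for $S$.

\begin{prop}\label{prop:construction}
Let $(C,A)$ be observable and $\gamma^2=\gamma_*^2$. Then there are a matrix $S$ and column vectors $v$ and $\ell$ such that
\[
S+S^T=2vv^T,\qquad L=\ell\ell^T.
\]
\end{prop}
\begin{proof}
\emph{Factor.} Since $f\le\gamma_*^2$ on $[0,\infty)$, Lemma~\ref{lem:sos} gives $U\in\mathcal{P}_n$ and $V\in\mathcal{P}_{n-1}$ with
\begin{equation}\label{eq:factor}
\gamma_*^2D(p)^2-2pN(p)^2=U(p)^2+2pV(p)^2.
\end{equation}

\emph{Divide.} Define $k$ by
\begin{multline}\label{eq:divide}
(p-q)\,k(p,q)=\gamma_*^2D(p)D(q)-U(p)U(q)\\
-(p+q)\big(N(p)N(q)+V(p)V(q)\big).
\end{multline}
The right-hand side is a symmetric polynomial of degree at most $n$ in each variable, and it vanishes for $p=q$ by \eqref{eq:factor}. Hence $k$ is a polynomial of degree at most $n-1$ in each variable, and $k(q,p)=-k(p,q)$.

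\emph{Compare coefficients.} If $r(p)x\equiv0$, observability gives $Ax=0$, so $x=0$. The $n$ entries of $Dr$ therefore form a basis of $\mathcal{P}_{n-1}$. Since $D(0)\ne0$, the entries of $D\xi=[\,D\ \ pDr\,]$ form a basis of $\mathcal{P}_n$. Thus there are unique $\ell$, $v$ and $K$ with
\begin{gather*}
U(p)=D(p)\xi(p)\ell,\qquad V(p)=D(p)r(p)v,\\
k(p,q)=D(p)D(q)\,r(p)Kr(q)^T,
\end{gather*}
and uniqueness gives $K^T=-K$. Take
\begin{equation}\label{eq:S}
S=vv^T+K.
\end{equation}
Then $S+S^T=2vv^T$. After multiplication by $D(p)D(q)$, the two terms of \eqref{eq:identity} that contain $S$ add up to $-(p+q)V(p)V(q)-(p-q)k(p,q)$. So \eqref{eq:identity} and \eqref{eq:divide} give
\[
D(p)D(q)\,\xi(p)L\xi(q)^T=U(p)U(q).
\]
As the entries of $D\xi$ form a basis, $L=\ell\ell^T$.
\end{proof}

Lemma~\ref{lem:error} and Propositions~\ref{prop:identity} and~\ref{prop:construction} prove Theorem~\ref{thm:main} for all observable realizations, and so for all minimal ones. For the remaining realizations it is enough to pad \eqref{eq:S} with Lyapunov matrices, which is done in the appendix.

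\subsection{Optimal interpolation points}
The same identity justifies the rule used in \cite{ZJ} to recover the reduced model. Let $(\gamma_*^2,S)$ be any feasible pair and let $p_*$ maximize $f$. At $p_*$ both terms on the right of \eqref{eq:diagonal} must vanish, so $L\xi(p_*)^T=0$. Suppose, as in \cite{ZJ}, that the kernel of $L$ is one-dimensional. It is then spanned by $[\,1\ \ X^T]^T$ with $X=p_*r(p_*)^T$, and \eqref{eq:r} gives
\[
X=p_*\,(F^TX-C^T).
\]
The vector in parentheses is $r(p_*)^T$, which is nonzero because $G(p_*)\ne0$. This determines $p_*$, and Lemma~\ref{lem:error} gives the globally optimal model.

\section{NUMERICAL EXAMPLE}\label{sec:example}
We carry out the construction in exact arithmetic for $G(s)=1/(s+1)^2$, realized by
\[
A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
C=\begin{bmatrix}1&0\end{bmatrix}.
\]
Here $f(p)=2p/(p+1)^4$, so $p_*=1/3$ and $\gamma_*^2=27/128$. Equations \eqref{eq:factor} and \eqref{eq:divide} hold with
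\begin{gather*}
U=\sqrt{\tfrac{3}{128}}\,(3p-1)(p-3),\qquad V=\tfrac{1}{\sqrt8}\,(3p-1),\\
k(p,q)=\tfrac38\,(p-q).
\end{gather*}
In the basis $Dr=[\,-(p+1)\ \ \ p\,]$ we find
\[
v=\frac1{\sqrt8}\begin{bmatrix}1\\4\end{bmatrix},\quad
K=\frac38\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
S=\frac18\begin{bmatrix}1&7\\1&16\end{bmatrix}.
\]
Direct substitution in \eqref{eq:L} confirms that
\[
L=\begin{bmatrix}27/128&9/8&9/8\\9/8&6&6\\9/8&6&6\end{bmatrix}
=\frac3{128}\begin{bmatrix}3\\16\\16\end{bmatrix}\begin{bmatrix}3\\16\\16\end{bmatrix}^T.
\]
The optimal model is $G_1(s)=(3/8)/(s+1/3)$. Its squared error is $1/4-27/128=5/128$, which differs from $\gamma_{\rm sdr}^2=27/128$, as noted in Remark~\ref{rem:statement}.

\section{CONCLUSIONS}\label{sec:conclusion}
The first order SDR of Zhu and Jaimoukha is exact because a polynomial that is nonnegative on a half-line has the form $U^2+2pV^2$. The polynomial $U$ gives $L$, the polynomial $V$ gives the symmetric part of $S$, and a division by $p-q$ gives its skew-symmetric part. The factorization is specific to one variable, and we make no claim about exactness for $m=2$, which is supported in \cite{ZJ} by examples.

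\appendix[Proof of Theorem~\ref{thm:main} for Unobservable Realizations]
By Proposition~\ref{prop:identity}, it suffices to find feasible pairs with $\gamma^2$ arbitrarily close to $\gamma_*^2$. A change of state $x\mapsto Tx$, together with $S\mapsto TST^T$, acts on both LMIs by congruence. We may therefore assume that
\[
A=\begin{bmatrix}A_o&0\\ A_{21}&A_u\end{bmatrix},\quad
B=\begin{bmatrix}B_o\\ B_u\end{bmatrix},\quad
C=\begin{bmatrix}C_o&0\end{bmatrix},
\]
where $(A_o,B_o,C_o)$ is an observable realization of $G$. Let $S_o$ and $L_o\succeq0$ be the matrices that Proposition~\ref{prop:construction} provides for it. The inverses of $A_o$ and $A_u$ are Hurwitz, so there are $X_o,X_u\succ0$ with
\[
A_j^{-1}X_j+X_jA_j^{-T}=-I,\qquad j\in\{o,u\}.
\]
Fix $\delta$ so large that
\[
M=\begin{bmatrix}\delta&C_oX_o\\X_oC_o^T&I\end{bmatrix}\succ0.
\]
For $\epsilon,t>0$, take $\gamma^2=\gamma_*^2+\epsilon\delta$ and $S=\operatorname{diag}(S_o+\epsilon X_o,\ tX_u)$. Then $S+S^T\succeq0$. Since $F$ is block lower triangular,
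\[
L=\begin{bmatrix}L_o+\epsilon M&R\\R^T&tI+Q\end{bmatrix},
\]
where $R$ and $Q$ do not depend on $t$. The leading block is positive definite, so a Schur complement shows that $L\succ0$ for large $t$. Hence $\gamma_{\rm sdr}^2\le\gamma_*^2+\epsilon\delta$ for every $\epsilon>0$, which completes the proof.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Antoulas}
A.~C. Antoulas, \emph{Approximation of Large-Scale Dynamical Systems}. SIAM, 2005.

\bibitem{MeierLuenberger}
L.~Meier and D.~G. Luenberger, ``Approximation of linear constant systems,'' \emph{IEEE Trans. Autom. Control}, vol.~12, pp.~585--588, 1967.

\bibitem{Gugercin}
S.~Gugercin, A.~C. Antoulas, and C.~Beattie, ``$\mathcal{H}_2$ model reduction for large-scale linear dynamical systems,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~30, pp.~609--638, 2008.

\bibitem{Lagauw}
S.~Lagauw, L.~Kayser, and B.~De~Moor, ``Porteous meets Walsh: Counting critical points for $\mathcal{H}_2$-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems,'' arXiv:2611.00258, 2026.

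\bibitem{ZJ}
W.~Zhu and I.~Jaimoukha, ``First and second order optimal $\mathcal{H}_2$ model reduction for linear continuous-time systems,'' arXiv:2508.17503, 2025.

\bibitem{IwasakiHara}
T.~Iwasaki and S.~Hara, ``Generalized KYP lemma: Unified frequency domain inequalities with design applications,'' \emph{IEEE Trans. Autom. Control}, vol.~50, pp.~41--59, 2005.

\bibitem{IMF}
T.~Iwasaki, G.~Meinsma, and M.~Fu, ``Generalized S-procedure and finite frequency KYP lemma,'' \emph{Math. Probl. Eng.}, vol.~6, pp.~305--320, 2000.

\bibitem{Rantzer}
A.~Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Syst. Control Lett.}, vol.~28, pp.~7--10, 1996.

\bibitem{Ebihara}
Y.~Ebihara, ``An elementary proof for the exactness of $(D,G)$ scaling,'' in \emph{Proc. American Control Conference}, 2009.

\bibitem{YouDoyle}
S.~You and J.~C. Doyle, ``A Lagrangian dual approach to the generalized KYP lemma,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2013.

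\bibitem{Vladu}
E.~Vladu, A.~Megretski, and A.~Rantzer, ``On integral linear constraints on convex cones,'' arXiv:2604.01511, 2026.

\bibitem{Kalman}
R.~E. Kalman, ``Lyapunov functions for the problem of Lur'e in automatic control,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~49, pp.~201--205, 1963.

\bibitem{WT}
J.~C. Willems and H.~L. Trentelman, ``On quadratic differential forms,'' \emph{SIAM J. Control Optim.}, vol.~36, pp.~1703--1749, 1998.

\bibitem{Kojima}
C.~Kojima, Y.~Kaizuka, and S.~Hara, ``Characterizations of finite frequency properties using quadratic differential forms,'' Tech. Rep. METR 2010-06, University of Tokyo, 2010.

\bibitem{Nesterov}
Yu.~Nesterov, ``Squared functional systems and optimization problems,'' in \emph{High Performance Optimization}, pp.~405--440, Kluwer, 2000.

\bibitem{Genin}
Y.~Genin, Yu.~Nesterov, and P.~Van~Dooren, ``Optimization over positive polynomial matrices,'' in \emph{Proc. Mathematical Theory of Networks and Systems}, 2000.

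\bibitem{PowersReznick}
V.~Powers and B.~Reznick, ``Polynomials that are positive on an interval,'' \emph{Trans. Amer. Math. Soc.}, vol.~352, pp.~4677--4692, 2000.

\end{thebibliography}
\end{document}
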